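# A sharp threshold for convergence to periodic motion in a second order dissipative ODE with convex potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $\ddot x+\gamma\dot x+\nabla\Phi(x)=f(t)+h(t)$ in a Hilbert space, where $\gamma>0$, $\Phi$ is convex with $L$-Lipschitz gradient, $f$ is $T$-periodic and $h$ is integrable. We find a threshold $\Lambda(\gamma,T)$ with two properties. If $L<\Lambda$ and one solution is bounded, then every solution is weakly asymptotic to a $T$-periodic solution of the equation without $h$. For every $L>\Lambda$, some finite dimensional equation of this class has a subharmonic solution. The threshold is the value of a trigonometric extremal problem. It equals $\gamma^2+\pi^2/T^2$ when $\gamma T\ge\pi$, it is never less than $2\pi\gamma/T$, and it is equivalent to $8\gamma/T$ as $\gamma T\to0$.

**AMS classification numbers:** 34C25, 34D05, 34G20, 93D10.

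**Keywords:** heavy ball with friction, periodic forcing, weak convergence, period doubling, subharmonic solution.

## 1 Introduction

In what follows $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and $\gamma,T,L$ are positive numbers. The potential $\Phi:H\to\mathbb R$ is subject to

$$(\mathcal H_L)\qquad\begin{cases}\Phi\text{ is convex and continuously differentiable on }H,\\ \nabla\Phi\text{ is Lipschitz continuous on }H\text{ with constant }L.\end{cases}$$

Given a $T$-periodic $f\in L^1_{loc}(\mathbb R;H)$ and $h\in L^1(0,+\infty;H)$, we compare the solutions of

$$\ddot x+\gamma\dot x+\nabla\Phi(x)=f(t)+h(t)\tag{1}$$

with the $T$-periodic solutions of

$$\ddot z+\gamma\dot z+\nabla\Phi(z)=f(t).\tag{2}$$

Solutions are understood in $W^{2,1}_{loc}$. They are global and determined by their initial data. A *subharmonic* is a solution of (2) which is $NT$-periodic for some integer $N\ge2$ but not $T$-periodic.

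For $f=0$, Haraux and Jendoubi [8], extending Alvarez [3], showed that one bounded solution of (1) forces all solutions to converge weakly to equilibria. For first order subgradient equations with periodic forcing, Baillon and Haraux [6] proved weak convergence to a periodic solution as soon as such a solution exists. The introduction of [8] points out that period doubling rules out a general second order version of this theorem. We ask exactly how much friction restores it, for a given period.

The answer is a threshold $\Lambda(\gamma,T)$, defined in Section 2. For $L<\Lambda$ the theorem of [8] extends to (1), with periodic solutions in place of equilibria. For $L>\Lambda$ subharmonics occur in some finite dimension. Moreover

$$\Lambda=\gamma^2+\frac{\pi^2}{T^2}\ \text{ if }\gamma T\ge\pi,\qquad \Lambda\ge\frac{2\pi\gamma}{T}\ \text{ always},\qquad \Lambda\sim\frac{8\gamma}{T}\ \text{ as }\gamma T\to0 .$$

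Period doubling is the first obstruction when $\gamma T\ge\pi$. When $\gamma T\le 3/2$, longer subharmonics appear before it.

The condition $L<\gamma^2$ occurs in the work of Attouch and Maingé [4] on autonomous equations. For strongly convex potentials there are contraction criteria that do not involve the period (cf. e.g. [12]), and the scalar case is a classical subject (cf. [1], [14]). Our method comes from absolute stability theory. We use the multipliers of Zames and Falb [15], with shifts restricted to multiples of the period as in Altshuller [2] and in [9], and the continuation argument of Megretski and Rantzer [11]. The periodic criteria of [2] and [9] are sufficient conditions for finite dimensional systems with an asymptotically stable linear part. Here the linear part is only marginally stable, there may be a continuum of periodic solutions or none, and compactness is lacking. Our converse is related to the duality theorem of Kharitenko and Scherer [10] and to the rotating cycles of Goujaud, Taylor and Dieuleveut [7], which both concern autonomous systems in discrete time. To our knowledge, the exact threshold for (1) and the values above are new.

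Section 2 contains the convergence theorem. In Section 3 we construct the subharmonics, and in Section 4 we evaluate $\Lambda$.

## 2 The convergence theorem

For $\omega\in\mathbb R$ we set

$$r_L(\omega)=\frac\omega\gamma\Big(1-\frac{\gamma^2+\omega^2}{L}\Big).$$

We call $L$ *admissible* if there are $c>0$ and numbers $c_n\ge0$ ($n\in\mathbb Z\setminus\{0\}$), only finitely many of them nonzero, such that the functions

$$\alpha(\omega)=c+\sum_n c_n(1-\cos n\omega T),\qquad\beta(\omega)=\sum_n c_n\sin n\omega T$$

satisfy

$$\forall\omega>0,\qquad\beta(\omega)\ge r_L(\omega)\,\alpha(\omega).\tag{3}$$

We define $\Lambda=\Lambda(\gamma,T)$ as the supremum of the admissible numbers. Since $r_L(\omega)$ increases with $L$ for $\omega>0$, every $L<\Lambda$ is admissible. Taking all $c_n=0$ shows that $\gamma^2$ is admissible, and testing (3) at $\omega=\pi/T$ gives an upper bound:

$$\gamma^2\le\Lambda\le\gamma^2+\pi^2/T^2.\tag{4}$$

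**Theorem 2.1.** *Let $\Phi$ satisfy $(\mathcal H_L)$ with $L<\Lambda(\gamma,T)$, let $f\in L^1_{loc}(\mathbb R;H)$ be $T$-periodic and let $h\in L^1(0,+\infty;H)$. The following are equivalent.*

*i) Some solution of (1) is bounded on $[0,+\infty)$.*

*ii) Equation (2) has a $T$-periodic solution.*

*iii) Every solution of (1) is bounded on $[0,+\infty)$.*

*When they hold, any two $T$-periodic solutions of (2) differ by a constant vector, and for each solution $x$ of (1) there is a $T$-periodic solution $\bar z$ of (2) such that, as $t\to+\infty$,*

$$x(t)-\bar z(t)\rightharpoonup0\ \text{ weakly in }H,\qquad|\dot x(t)-\dot{\bar z}(t)|\to0.$$

Rescaling time replaces $(\gamma,T,L)$ by $(\gamma T,1,LT^2)$, and $\Lambda(\gamma,T)=T^{-2}\Lambda(\gamma T,1)$. **In all proofs we therefore take $T=1$.** We shall use the standard consequences of $(\mathcal H_L)$ (cf. [5], Proposition 2.1):

$$\Phi(b)\ge\Phi(a)+\langle\nabla\Phi(a),b-a\rangle+\frac1{2L}|\nabla\Phi(b)-\nabla\Phi(a)|^2,\tag{5}$$

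$$\langle\nabla\Phi(b)-\nabla\Phi(a),b-a\rangle\ge\frac1L|\nabla\Phi(b)-\nabla\Phi(a)|^2.\tag{6}$$

Let $\mathcal C_L$ be the class of functions $\Psi:\mathbb R\times H\to\mathbb R$ with the following properties: $\Psi$ is $1$-periodic in $t$, each $\Psi(t,\cdot)$ satisfies $(\mathcal H_L)$, $\Psi$ and its gradient $\nabla\Psi$ in the second variable are continuous, and $\Psi(t,0)=0$, $\nabla\Psi(t,0)=0$. In particular $0\le\Psi(t,w)\le\frac L2|w|^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mathbb R;H)$.

**Lemma 2.2.** *If $L<\Lambda$, there are $\delta,K>0$ such that for all $\Psi\in\mathcal C_L$ and $w\in W^{2,2}(\mathbb R;H)$, the function $e=\ddot w+\gamma\dot w+\nabla\Psi(t,w)$ satisfies*

$$\delta\big(\|\dot w\|^2+\|\ddot w\|^2\big)\le(e,w)+K\|e\|^2.\tag{7}$$

*Proof.* Choose an admissible $L_1>L$, with coefficients $c,c_n$. For $u\in L^2(\mathbb R;H)$ put $u_n=u(\cdot-n)$ and

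$$Mu=cu+\sum_nc_n(u-u_n).$$

The Fourier symbol of $M$ is $\alpha+i\beta$. Hence $[u]^2:=(u,Mu)=\int\alpha|\hat u|^2d\omega$ defines a Hilbert norm equivalent to $\|\cdot\|$.

Let $g=\nabla\Psi(t,w)$. By periodicity, $\nabla\Psi(t,w_n)=g_n$ and $\int\Psi(t,w_n)\,dt=\int\Psi(t,w)\,dt$. We apply (5) to $\Psi(t,\cdot)$ with $a=w(t)$, $b=w_n(t)$, and integrate:

$$(g,w-w_n)\ge\frac1{2L}\|g-g_n\|^2=\frac1L(g,g-g_n).$$

Also $(g,w)\ge\frac1L\|g\|^2$ by (6). Consequently

$$(g,Mw)\ge\frac1L[g]^2.\tag{8}$$

Let $p=-\ddot w-\gamma\dot w$, so that $g=p+e$ and $\hat p=(\omega^2-i\gamma\omega)\hat w$. By (3) and parity, $\omega\beta\ge\omega r_{L_1}\alpha$ on $\mathbb R$. Plancherel's theorem gives

$$(p,Mw)=\int(\omega^2\alpha-\gamma\omega\beta)|\hat w|^2d\omega\le\int\alpha\,\frac{\omega^2(\gamma^2+\omega^2)}{L_1}|\hat w|^2d\omega=\frac1{L_1}[p]^2.\tag{9}$$

From (8) and (9) we get $\frac1L[p+e]^2\le\frac1{L_1}[p]^2+(e,Mw)$. As $L<L_1$, there are $\eta,C>0$ with

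$$\eta\|p\|^2\le(e,Mw)+C\|e\|^2.$$

Finally, $\|p\|^2=\|\ddot w\|^2+\gamma^2\|\dot w\|^2$ and $\|Mw-cw\|\le\big(\sum|n|c_n\big)\|\dot w\|$. Young's inequality and division by $c$ yield (7). □

Lemma 2.2 presupposes that $w$ is square integrable. The next lemma removes this restriction.

**Lemma 2.3.** *Let $L<\Lambda$, $\Psi\in\mathcal C_L$ and $w\in W^{2,2}_{loc}([0,+\infty);H)$. If $e=\ddot w+\gamma\dot w+\nabla\Psi(t,w)$ belongs to $L^1\cap L^2(0,+\infty;H)$, then $w$ is bounded and $\dot w,\ddot w\in L^2(0,+\infty;H)$.*

*Proof.* We extend $w$ to a function of $W^{2,2}_{loc}(\mathbb R;H)$ vanishing for $t\le-1$. The corresponding $e$ is then in $L^1\cap L^2(\mathbb R;H)$. Fix $L_0\in(L,\Lambda)$ and $0<\varepsilon\le L_0-L$. For $\lambda\in[0,1]$ and $u\in L^2$ vanishing for $t\le-1$, let $v=W_\lambda u$ be the solution of

$$\ddot v+\gamma\dot v+\varepsilon v+\lambda\nabla\Psi(t,v)=u,\qquad v=0\ \text{ for }t\le-1.$$

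The potential $\lambda\Psi+\frac\varepsilon2|\cdot|^2$ belongs to $\mathcal C_{L_0}$.

Suppose that $v\in L^2$. Then $\ddot v+\gamma\dot v\in L^2$, whence $v\in W^{2,2}$. Multiplying the equation by $v$ and using (7) for the class $\mathcal C_{L_0}$, we find

$$\varepsilon\|v\|^2\le(u,v)+\|\dot v\|^2\le C\big(\|u\|\|v\|+\|u\|^2\big).$$

Thus $\|v\|\le C_\varepsilon\|u\|$, with $C_\varepsilon$ independent of $\lambda$.

Call $\lambda$ good if $W_\lambda u\in L^2$ for every such $u$. Clearly $0$ is good. Let $\lambda$ be good, let $\lambda'\in[0,1]$ satisfy $|\lambda-\lambda'|LC_\varepsilon\le\frac12$, and let $v=W_{\lambda'}u$. On $(-\infty,\tau]$, $v$ coincides with

$$W_\lambda\big(u+(\lambda-\lambda')\mathbf 1_{t\le\tau}\nabla\Psi(t,v)\big).$$

Therefore $\|v\|_{L^2(-1,\tau)}\le C_\varepsilon\|u\|+\frac12\|v\|_{L^2(-1,\tau)}$ for every $\tau$, and $\lambda'$ is good. After finitely many steps we see that $1$ is good.

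Now let $w_\varepsilon=W_1e\in W^{2,2}$, $m=\sup|w_\varepsilon|$ and $\varphi=\frac12|w_\varepsilon|^2$. By monotonicity,

$$\ddot\varphi+\gamma\dot\varphi\le|\dot w_\varepsilon|^2+|e||w_\varepsilon|.$$

Integrating from $-1$, we get $\dot\varphi+\gamma\varphi\le\|\dot w_\varepsilon\|^2+m\|e\|_{L^1}$. Together with (7), this gives

$$\frac\gamma2m^2\le\|\dot w_\varepsilon\|^2+m\|e\|_{L^1}\le C\big(m\|e\|_{L^1}+\|e\|^2\big),$$

where $C$ does not depend on $\varepsilon$. Hence $m$ is bounded as $\varepsilon\to0$, and by (7) so are $\|\dot w_\varepsilon\|$ and $\|\ddot w_\varepsilon\|$. By Gronwall's lemma, $w_\varepsilon\to w$ in $W^{2,2}$ on bounded intervals. The conclusion follows. □

*Proof of Theorem 2.1.* We begin by smoothing the source. Let $k$ solve $\ddot k+2\dot k+k=h$ with $k(0)=\dot k(0)=0$. Then $k$ and $\dot k$ belong to $L^1\cap L^\infty$ and tend to $0$. If $x$ solves (1), then $y=x-k$ solves (1) with $h$ replaced by

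$$\tilde h=k+(2-\gamma)\dot k+\nabla\Phi(x-k)-\nabla\Phi(x)\in L^1\cap L^\infty.$$

With each continuous $1$-periodic function $z$ we associate

$$\Psi_z(t,w)=\Phi(z(t)+w)-\Phi(z(t))-\langle\nabla\Phi(z(t)),w\rangle,$$

which belongs to $\mathcal C_L$. The implication iii) ⇒ i) is trivial, and the rest takes three steps.

**Step 1. ii) ⇒ iii).** If $z$ is a $1$-periodic solution of (2), then $w=y-z$ satisfies

$$\ddot w+\gamma\dot w+\nabla\Psi_z(t,w)=\tilde h.\tag{10}$$

By Lemma 2.3, $w$ is bounded and $\dot w,\ddot w\in L^2$. In particular $x$ is bounded and $\dot w(t)\to0$.

**Step 2. i) ⇒ ii).** Let $X=L^2(\mathbb R/\mathbb Z;H)$. By (6), the map $\mathcal N=\nabla\Phi-\frac L2I$ is $\frac L2$-Lipschitz. For $0\le\varepsilon\le1$ put $m=\frac L2+\varepsilon$, and let $R_\varepsilon$ be the inverse of $\frac{d^2}{dt^2}+\gamma\frac d{dt}+m$ on $1$-periodic functions. It maps $L^1$ into $W^{2,1}$. By (4), for $\omega\in2\pi\mathbb Z$,

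$$|m-\omega^2+i\gamma\omega|^2=m^2+\omega^2(\omega^2+\gamma^2-2m)\ge m^2.$$

So $R_\varepsilon$ has norm at most $1/m$ on $X$. The map $\mathcal T_\varepsilon z=R_\varepsilon(f-\mathcal N(z))$ is therefore nonexpansive on $X$ for $\varepsilon=0$, and a strict contraction for $\varepsilon>0$. In the latter case its fixed point $z_\varepsilon$ solves

$$\ddot z_\varepsilon+\gamma\dot z_\varepsilon+\nabla\Phi(z_\varepsilon)=f-\varepsilon z_\varepsilon.$$

Let $x$ be a bounded solution of (1). The function $w=y-z_\varepsilon$ is bounded and satisfies

$$\ddot w+\gamma\dot w+\nabla\Psi_{z_\varepsilon}(t,w)=\tilde h+\varepsilon z_\varepsilon.$$

Hence $\dot w$ and $\ddot w$ are bounded too. Take smooth cut-off functions $\chi_j$, equal to $1$ on $[1,j]$, supported in $[0,j+1]$ and bounded in $C^2$ uniformly in $j$. We apply (7) to $\chi_jw$. The two end intervals and the terms containing $\tilde h$ contribute amounts that are bounded in $j$. Dividing by $j$ and letting $j\to\infty$, we obtain

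$$0\le\varepsilon\|z_\varepsilon\|_X\sup|y|-\varepsilon\|z_\varepsilon\|_X^2+K\varepsilon^2\|z_\varepsilon\|_X^2.$$

Thus $\|z_\varepsilon\|_X\le2\sup|y|$ when $K\varepsilon\le\frac12$. It follows that $z_\varepsilon-\mathcal T_0z_\varepsilon=-\varepsilon R_0z_\varepsilon\to0$ in $X$. Since $\mathcal T_0$ is nonexpansive, the demiclosedness principle (cf. [13]) shows that any weak cluster point of $z_\varepsilon$ is a fixed point of $\mathcal T_0$. Such a point is a $1$-periodic solution of (2).

**Step 3. Convergence.** We return to the notation of Step 1 and set

$$Z=\{a\in H:\ \Psi_z(t,a)=0\ \text{ for all }t\}.$$

This set contains $0$. For $a\in Z$ we have $\nabla\Psi_z(t,a)=0$, so $z+a$ solves (2). By (10) and monotonicity, $\varphi=\frac12|w-a|^2$ satisfies

$$\ddot\varphi+\gamma\dot\varphi\le|\dot w|^2+|\tilde h||w-a|\in L^1(0,+\infty).$$

As observed by Alvarez [3], such an inequality implies that $(\dot\varphi)_+$ is integrable. Hence $|w(t)-a|$ has a limit.

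Next, $g=\nabla\Psi_z(t,w)$ is in $L^2$ by (10). For integers $j\to\infty$, convexity gives

$$0\le\int_0^1\Psi_z(t,w(j))\,dt\le|w(j)|\Big(\int_j^{j+1}|g|\,dt+L\sup_{[j,j+1]}|\dot w|\Big)\longrightarrow0.$$

Since $\dot w\to0$, every weak cluster point of $w(t)$ is a weak cluster point of the sequence $w(j)$. The function $a\mapsto\int_0^1\Psi_z(t,a)\,dt$ is convex and continuous, so all these points lie in $Z$.

Opial's lemma ([13]; cf. [8], Lemma 3.4) states that a curve converges weakly to a point of a nonempty set $Z$ if its distance to each point of $Z$ has a limit and all its weak cluster points belong to $Z$. Hence $w(t)\rightharpoonup a\in Z$, and $\bar z=z+a$ has the required properties.

Finally, take $h=0$ and let $x$ be another $1$-periodic solution. The periodic function $\dot x-\dot z$ tends to $0$, so $x-z$ is constant. □

## 3 Subharmonic solutions

We now show that $\Lambda$ cannot be replaced by any larger number, even for $h=0$ and a forcing term with a single harmonic.

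**Theorem 3.1.** *i) For every $L>\Lambda(\gamma,T)$ there are a finite dimensional space $H$, a potential $\Phi$ satisfying $(\mathcal H_L)$ and a forcing term*

$$f(t)=f_1\cos(2\pi t/T)+f_2\sin(2\pi t/T)$$

*such that (2) has a subharmonic solution.*

*ii) Suppose that for some integer $N\ge2$,*

$$r_L\Big(\frac{2\pi}{NT}\Big)>\cot\frac\pi N.\tag{11}$$

*Then $L>\Lambda$, and in i) one can take $H=\mathbb R^4$ and a solution of least period $NT$. For $N=2$, condition (11) reads $L>\gamma^2+\pi^2/T^2$.*

The potential will be supplied by the following converse of (5).

**Lemma 3.2** (Azagra and Mudarra [5], Theorem 1.3)**.** *Let $E\subset H$, $\phi:E\to\mathbb R$ and $G:E\to H$ satisfy*

$$\forall a,b\in E,\qquad\phi(b)\ge\phi(a)+\langle G(a),b-a\rangle+\frac1{2L}|G(b)-G(a)|^2.$$

*Then there is $\Phi$ satisfying $(\mathcal H_L)$ with $\Phi=\phi$ and $\nabla\Phi=G$ on $E$.*

We set

$$q_L(\tau,\omega)=\sin\omega\tau-r_L(\omega)(1-\cos\omega\tau).$$

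**Lemma 3.3.** *Let $0<L'<L$ and $N\ge2$. Let $\omega_1,\dots,\omega_J$ be positive multiples of $2\pi/N$, not all in $2\pi\mathbb Z$, and let $m_1,\dots,m_J>0$ satisfy*

$$\forall n\in\mathbb Z,\qquad\sum_{j=1}^Jm_j\,q_{L'}(n,\omega_j)\le0.\tag{12}$$

*Put $\omega_0=2\pi$. Then there are $\rho_0,\dots,\rho_J>0$, a potential $\Phi$ on $\mathbb C^{J+1}=\mathbb R^{2J+2}$ satisfying $(\mathcal H_L)$, and $f$ as in Theorem 3.1, such that $z(t)=(\rho_je^{i\omega_jt})_{0\le j\le J}$ solves (2).*

*Proof.* For $j\ge1$ define $\rho_j$ by $\gamma\omega_j\rho_j^2=m_j$, and put $\kappa_j=\omega_j^2-i\gamma\omega_j$. Put $\kappa_0=\frac L2+iB/\rho_0^2$, where $B\in\mathbb R$ and $\rho_0>0$ are to be chosen. Let $G$ be the diagonal linear map with entries $\kappa_0,\dots,\kappa_J$.

We want to apply Lemma 3.2 on $E=z(\mathbb R)$ with $\phi=0$. This requires that

$$D(\tau):=\langle Gz(t),z(t)-z(t+\tau)\rangle-\frac1{2L}|Gz(t+\tau)-Gz(t)|^2$$

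be nonnegative for all $t,\tau$. The $j$-th coordinate contributes

$$\rho_j^2\Big[\Big(\operatorname{Re}\kappa_j-\frac{|\kappa_j|^2}L\Big)(1-\cos\omega_j\tau)-\operatorname{Im}\kappa_j\,\sin\omega_j\tau\Big],$$

which does not depend on $t$. Hence $D(\tau)=D_1(\tau)+A(1-\cos2\pi\tau)$, where

$$D_1(\tau)=-\sum_{j=1}^Jm_j\,q_L(-\tau,\omega_j)-B\sin2\pi\tau,\qquad A=\frac{L\rho_0^2}4-\frac{B^2}{L\rho_0^2}.$$

Choose $B$ so that $D_1'(0)=0$. For $n\in\mathbb Z$, (12) gives

$$D_1(n)\ge\sum_{j=1}^Jm_j\big(r_L(\omega_j)-r_{L'}(\omega_j)\big)(1-\cos\omega_jn).$$

So $D_1(n)>0$ unless every $\omega_jn$ is in $2\pi\mathbb Z$. In that case $n$ is a period of $D_1$, and $D_1(n)=D_1'(n)=0$. As $D_1$ is smooth and $N$-periodic, $D_1(\tau)/(1-\cos2\pi\tau)$ is bounded from below on $\mathbb R\setminus\mathbb Z$. Taking $\rho_0$ large, we obtain $D\ge0$.

Lemma 3.2 now provides $\Phi$ with $\nabla\Phi(z(t))=Gz(t)$. By the choice of $\kappa_1,\dots,\kappa_J$,

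$$\ddot z+\gamma\dot z+\nabla\Phi(z)=\big((\kappa_0-4\pi^2+2\pi i\gamma)\rho_0e^{2\pi it},0,\dots,0\big).\qquad\square$$

*Proof of Theorem 3.1.* We first prove ii). Choose $L'<L$ for which (11) still holds, and let $\omega_1=2\pi/N$. If $N$ divides $n$, then $q_{L'}(n,\omega_1)=0$. Otherwise

$$q_{L'}(n,\omega_1)=2\sin^2\frac{\pi n}N\Big(\cot\frac{\pi n}N-r_{L'}(\omega_1)\Big)\le0.$$

Lemma 3.3 applies with $J=1$ and yields a solution of least period $N$ in $\mathbb R^4$. It does so for every Lipschitz constant larger than $L'$. Since Theorem 2.1 excludes subharmonics below $\Lambda$, we have $\Lambda\le L'<L$.

For i), choose $\Lambda<L_0<L'<L$. It is enough to construct frequencies and weights as in Lemma 3.3.

**Step 1. Separation.** Let $I=[0,\sqrt{L_0}+2\pi]$. Consider the functions $-r_{L_0}(\omega)/\omega$ and $q_{L_0}(n,\omega)/\omega$, $n\ne0$, extended by continuity to $\omega=0$. We claim that no finite combination of them with nonnegative coefficients is strictly positive on $I$.

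Suppose that one is. After a small increase of the first coefficient $c$, we may assume $c>0$. The combination is $P(\omega)/\omega$ with $P=\beta-r_{L_0}\alpha$. Since $r_{L_0}$ decreases on $[\sqrt{L_0},+\infty)$, we have $P(\omega+2\pi)\ge P(\omega)$ there. Thus $P\ge0$ on $(0,+\infty)$ and $L_0$ is admissible, a contradiction.

By the Hahn–Banach and Riesz theorems, there is therefore a probability measure $\nu$ on $I$ for which all these functions have nonpositive integral. Write $r_{L'}(\omega)=a\omega-b\omega^3$, and define $\mathcal Ku=au'+bu'''$, so that $\mathcal K\sin\omega\tau=r_{L'}(\omega)\cos\omega\tau$. Put

$$S(\tau)=\int_I\frac{\sin\omega\tau}\omega\,d\nu,\qquad v(\tau)=1-S'(\tau)=\int_I(1-\cos\omega\tau)\,d\nu\in[0,2].$$

We have $(r_{L'}-r_{L_0})/\omega\ge\eta:=\gamma(1/L_0-1/L')>0$. Using the inequalities for both $n$ and $-n$, we find

$$\mathcal KS(0)\ge\eta,\qquad\mathcal KS(0)-\mathcal KS(n)-|S(n)|\ge\eta\,v(n)\quad(n\in\mathbb Z).\tag{13}$$

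Since $I$ is bounded, $\mathcal KS(0)-\mathcal KS(n)\le Cv(n)$. Together with (13) and the Cauchy–Schwarz inequality, this gives

$$|S(n)|\le Cv(n),\qquad|S''(n)|\le C\sqrt{v(n)}.\tag{14}$$

**Step 2. A uniform margin.** For $0<\varepsilon\le1$ let $\theta(\tau)=e^{-\varepsilon\tau^2}$, $\sigma=1-\theta$ and $F=\theta S$. Then $\mathcal KF=\theta\,\mathcal KS+\mathcal E$, where

$$\mathcal E=(a\theta'+b\theta''')S+3b\,\theta'S''+3b\,\theta''(1-v),\qquad\mathcal E(0)=3b\,\theta''(0).$$

Direct computation, using $ye^{-y}\le1-e^{-y}$, shows that

$$|\theta'|\le2\sqrt{\varepsilon\sigma},\qquad|\theta''-\theta''(0)|\le6\varepsilon\sigma,\qquad|\theta''|+|\theta'''|\le C\varepsilon.$$

By (14) and the inequality $v\le\theta v+2\sigma$, we have at every integer $n$

$$|\mathcal E(n)-\mathcal E(0)|\le C\sqrt\varepsilon\,(\sigma+v)\le3C\sqrt\varepsilon\,(\sigma+\theta v).$$

On the other hand,

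$$\mathcal KF(0)-\mathcal KF(n)-|F(n)|=\sigma\,\mathcal KS(0)+\theta\big(\mathcal KS(0)-\mathcal KS(n)-|S(n)|\big)+\mathcal E(0)-\mathcal E(n).$$

By (13), the right-hand side is at least $(\eta-3C\sqrt\varepsilon)(\sigma+\theta v)$. We fix $\varepsilon$ with $3C\sqrt\varepsilon\le\eta/2$ and put $\eta_1=\eta\,\sigma(1)/2>0$. Then

$$\forall n\in\mathbb Z\setminus\{0\},\qquad\mathcal KF(0)-\mathcal KF(n)-|F(n)|\ge\eta_1.\tag{15}$$

**Step 3. Periodization.** Let $\mathcal G$ be the Gaussian density with $\int\mathcal G(\omega)e^{i\omega\tau}d\omega=\theta(\tau)$. Then

$$F(\tau)=\int_0^\infty\psi(\omega)\sin\omega\tau\,d\omega,\qquad\psi(\omega)=\int_I\frac{\mathcal G(\omega-y)-\mathcal G(\omega+y)}y\,d\nu(y),$$

where the last integrand is extended by continuity to $y=0$. Both $F$ and $\psi$ are odd Schwartz functions, and $\psi>0$ on $(0,+\infty)$. With $\omega_j=2\pi j/N$ and $m_j=\frac{2\pi}N\psi(\omega_j)>0$, Poisson's formula gives

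$$F_N(\tau):=\sum_{l\in\mathbb Z}F(\tau+lN)=\sum_{j\ge1}m_j\sin\omega_j\tau.$$

As $N\to\infty$, the functions $F_N-F$ and $\mathcal KF_N-\mathcal KF$ tend to $0$ uniformly on $[-N/2,N/2]$. Fix $N$ large. By (15) and periodicity, for every $n$ not divisible by $N$,

$$\sum_{j\ge1}m_j\,q_{L'}(n,\omega_j)=F_N(n)-\mathcal KF_N(0)+\mathcal KF_N(n)\le-\frac{\eta_1}2.$$

These are only $N-1$ distinct inequalities, so the sums remain negative when truncated at a large index $J$. If $N$ divides $n$, every term vanishes. Thus (12) holds, and $\omega_1\notin2\pi\mathbb Z$. Lemma 3.3 completes the proof. □

## 4 The value of the threshold

**Theorem 4.1.** *The threshold has the following properties.*

*i) If $\gamma T\ge\pi$, then $\Lambda=\gamma^2+\pi^2/T^2$.*

*ii) For all $\gamma,T>0$, $\Lambda\ge2\pi\gamma/T$.*

*iii) As $\gamma T\to0$, $T\Lambda/\gamma\to8$.*

*iv) If $\gamma T\le3/2$, then $\Lambda<\gamma^2+\pi^2/T^2$.*

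The proof rests on two elementary inequalities.

**Lemma 4.2.** *We have*

$$\frac{\sin\pi s}{s(1-s^2)}\ge\frac\pi2-1+\frac{1-\cos\pi s}{2s^2}\ge\frac\pi2\qquad(0<s<1),\tag{16}$$

$$\sin\pi s\ge-\frac12\,s(s^2-1)(\pi-1-\cos\pi s)\qquad(s\ge1).\tag{17}$$

*Proof.* The second inequality in (16) follows from $\sin(\pi s/2)\ge s$. For the first, put $j(t)=1+\cos t-\frac12(\pi-t)$ and

$$Q(s)=\int_0^\pi j(t)\cos st\,dt=\frac{\sin\pi s}{s(1-s^2)}-\frac{1-\cos\pi s}{2s^2}.$$

Then $Q(1)=\frac\pi2-1$ and $Q(0)=\pi-\frac{\pi^2}4>Q(1)$. Since $j(0)>0=j(\pi)$ and $j'=\frac12-\sin t$, there is $t_0\in(0,\pi)$ such that $j\ge0$ on $(0,t_0)$ and $j\le0$ on $(t_0,\pi)$. The function

$$\chi(t)=\frac{\cos st-\cos t}{1-\cos t}=1-\frac{\sin^2(st/2)}{\sin^2(t/2)}$$

is nonnegative on $(0,\pi)$. It is also nonincreasing, because $y\cot y$ decreases on $(0,\pi/2)$. Therefore

$$Q(s)-Q(1)=\int_0^\pi j(t)(1-\cos t)\chi(t)\,dt\ge\chi(t_0)\big(Q(0)-Q(1)\big)\ge0.$$

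For $s\ge2$, the right-hand side of (17) is less than $-1$. For $s=1+u$ with $0\le u\le1$, Euler's product gives $-\sin\pi s=\sin\pi u\le\pi u(1-u^2)$. Since $\frac12s(s^2-1)\ge u(1+u)$ and $\pi-1-\cos\pi s\ge\pi(1-u)$, (17) follows. □

*Proof of Theorem 4.1.* For all the lower bounds we take $c_1=1$ and the other $c_n$ equal to zero. Condition (3) becomes

$$\forall\omega>0,\qquad\sin\omega\ge\alpha(\omega)\,r_L(\omega),\qquad\alpha(\omega)=c+1-\cos\omega.\tag{18}$$

In the first two steps we write $\omega=\pi s$ and $\gamma=\pi\xi$.

**Step 1. Proof of i).** Let $\xi\ge1$, $L=\gamma^2+\pi^2$ and $\mu=\xi+\xi^3\ge2$. Then $r_L=s(1-s^2)/\mu$. With $c=\pi\mu/2-2>0$ we have

$$\frac12(\pi-1-\cos\pi s)\le\frac\alpha\mu=\frac\pi2-\frac{1+\cos\pi s}\mu\le\frac\pi2.$$

So (18) follows from (16) for $s<1$ and from (17) for $s\ge1$. In view of (4), this proves i).

**Step 2. Proof of ii).** For $\xi\ge1$ the claim follows from i). Let $\xi<1$, $L=2\pi\gamma$ and $c=(\pi-2)\xi^2$. Then

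$$r_L=\frac{s(2\xi-\xi^2-s^2)}{2\xi^2}\le\min\Big\{\frac{s(1-s^2)}{2\xi^2},\ \frac{s(1-s^2)}{2s^2}\Big\}.$$

Indeed, the two bounds are equivalent to $(1-\xi)^2\ge0$ and $(\xi-s^2)^2\ge0$. For $s<1$ they give

$$\alpha r_L\le s(1-s^2)\Big(\frac\pi2-1+\frac{1-\cos\pi s}{2s^2}\Big),$$

and (16) applies. For $s\ge1$ we use the first bound, the inequality $\alpha\ge\xi^2(\pi-1-\cos\pi s)$, and (17).

**Step 3. Proof of iii).** Let $L=\ell\gamma$ with $\ell>0$ fixed and $\gamma\to0$. Suppose first that $\ell<8$, and take $c=\gamma^2$. We use $r_L(\omega)\le\omega(L-\omega^2)/(\gamma L)$ on three ranges.

- For $0<\omega\le\sqrt L$, $\ \sin\omega/\omega$ tends to $1$ uniformly, while
$$\frac{\alpha r_L}\omega\le\frac{(2c+\omega^2)(L-\omega^2)}{2\gamma L}\le\frac{(L+2c)^2}{8\gamma L}\longrightarrow\frac\ell8<1.$$
- For $\sqrt L\le\omega\le\pi$, we have $r_L\le0\le\sin\omega$.
- For $\omega\ge\pi$, we have $-\alpha r_L\ge\pi(\pi^2-L)/\ell>1$ when $\gamma$ is small.

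Hence $L$ is admissible for small $\gamma$.

Suppose now that $\ell>8$. Let $N$ be the integer part of $2\pi\sqrt{2/L}$ and $\omega=2\pi/N$. Then $\omega^2\sim L/2$, so

$$\omega\,r_L(\omega)\longrightarrow\frac\ell4>2\ge\omega\cot\frac\omega2.$$

Thus (11) holds for small $\gamma$, and $\Lambda<L$.

**Step 4. Proof of iv).** For $L=\gamma^2+\pi^2$ and $\gamma\le3/2$,

$$r_L(2\pi/3)=\frac{10\pi^3}{27\gamma(\gamma^2+\pi^2)}>0.63>\cot\frac\pi3.$$

Theorem 3.1 ii) with $N=3$ gives $\Lambda<L$. □

**Corollary 4.3.** *Given $\gamma$ and $L$, the conclusions of Theorem 2.1 hold for every space $H$, every period $T$ and all $\Phi,f,h$ as in (1) if and only if $L\le\gamma^2$.*

*Proof.* By Theorem 4.1 i) and ii), $\Lambda(\gamma,T)>\gamma^2$ for every $T$. If $L>\gamma^2$, Theorem 3.1 ii) produces period doubling for large $T$. □

**Remark 4.4.** For all $\gamma$ and $T$, the threshold for period doubling is exactly $\gamma^2+\pi^2/T^2$. Theorem 3.1 ii) gives examples above this value. Conversely, let $z$ be a $2T$-periodic solution of (2) and $w=z(\cdot+T)-z$. Integrating (6) over $(0,2T)$ and using Wirtinger's inequality, we get

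$$\Big(\gamma^2+\frac{\pi^2}{T^2}\Big)\int|\dot w|^2\le\int|\ddot w+\gamma\dot w|^2\le L\int|\dot w|^2.$$

If $L<\gamma^2+\pi^2/T^2$, then $w$ is constant with mean zero, so $w=0$. By Theorem 4.1 iv), when $\gamma T\le3/2$ there is therefore a range of $L$ in which convergence can fail although period doubling is impossible.

**Remark 4.5.** We make no claim for $L=\Lambda$, and we have no closed formula for $\Lambda$ when $\gamma T<\pi$. For $\gamma T\ge\pi$ the threshold is already sharp in dimension four. For smaller $\gamma T$, the dimension in Theorem 3.1 i) may depend on $L$, $\gamma$ and $T$.

## References

[1] J. M. Alonso, R. Ortega, Boundedness and global asymptotic stability of a forced oscillator, Nonlinear Anal. **25** (1995), 297–309.

[2] D. Altshuller, Frequency Domain Criteria for Absolute Stability: A Delay-Integral-Quadratic Constraints Approach, Lecture Notes in Control and Information Sciences 432, Springer, 2013.

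[3] F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, SIAM J. Control Optim. **38** (2000), 1102–1119.

[4] H. Attouch, P.-E. Maingé, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, ESAIM Control Optim. Calc. Var. **17** (2011), 836–857.

[5] D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl. **446** (2017), 1167–1182; arXiv:1603.00241.

[6] J.-B. Baillon, A. Haraux, Comportement à l'infini pour les équations d'évolution avec forcing périodique, Arch. Rational Mech. Anal. **67** (1977), 101–109.

[7] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[8] A. Haraux, M. A. Jendoubi, On a second order dissipative ODE in Hilbert space with an integrable source term, Acta Math. Sci. **32** (2012), 155–163.

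[9] W. P. Heath, S. Das, J. Carrasco, Multipliers for forced Lurye systems with slope-restricted nonlinearities, preprint.

[10] A. Kharitenko, C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, preprint, 2022.

[11] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control **42** (1997), 819–830.

[12] P. Monmarché, Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalized Langevin diffusions, Stochastic Process. Appl. **161** (2023), 316–349.

[13] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[14] R. Ortega, Stability and index of periodic solutions of an equation of Duffing type, Boll. Un. Mat. Ital. B (7) **3** (1989), 533–546.

[15] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control **6** (1968), 89–108.
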